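\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newenvironment{restate}[1]{\par\bigskip\noindent{\bf #1.}\ \itshape}{\par\medskip}

\newcommand{\tk}{\mathtt{k}}
\newcommand{\tn}{\mathtt{n}}
\newcommand{\tg}{\mathtt{g}}
\newcommand{\tp}{\mathtt{p}}
\newcommand{\tq}{\mathtt{q}}
\newcommand{\tr}{\mathtt{r}}
\newcommand{\te}{\mathtt{e}}
\newcommand{\s}{\mbox{\rm 's}\ }
\newcommand{\bd}{\longmapsto}
\newcommand{\cert}{\ \mathit{cert}\ }
\newcommand{\only}{\mathit{only}}
\newcommand{\self}{\mathtt{Self}}
\newcommand{\Any}{\mathtt{Any}}
\newcommand{\Not}{\mathtt{Not}}
\newcommand{\None}{\mathtt{None}}
\newcommand{\All}{\mathtt{All}}
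\newcommand{\name}{\mathtt{name}}
\newcommand{\false}{\mathit{false}}
\newcommand{\den}[1]{[\![#1]\!]}
\newcommand{\st}[1]{\langle #1\rangle}
\newcommand{\AXo}{\mathrm{AX}_{\mathrm{o}}}
\newcommand{\AXc}{\mathrm{AX}_{\mathrm{c}}}
\newcommand{\type}{\mathrm{tp}}
\newcommand{\Hyp}{\mathrm{Hyp}}
\newcommand{\imp}{\Rightarrow}
\newcommand{\liff}{\Leftrightarrow}

\title{A Logic for SDSI's Groups and Sealed Local Names}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Halpern and van der Meyden gave a complete axiomatization of containment
between SDSI's linked local names. Their logic omits SDSI's groups, and it
cannot say that a name has no certificates besides those listed. We extend
their completeness theorem to a logic with both features. Thresholds, unions,
intersections and linking may be nested freely, and complement may be applied
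to qualified expressions, those that start from keys or global names. We
axiomatize both the open and the closed semantics of this logic, for finite and
for countably infinite sets of keys. With infinitely many keys, satisfiability
in the closed semantics is 2EXPTIME-complete, and the restriction on complement
cannot be dropped: without it, our axioms for the open semantics remain
complete, but the formulas valid in the closed semantics are not recursively
enumerable. For the original logic, we also lower the bound on the number of
keys in a model from quadratic to linear.
\end{abstract}

\section{Introduction}

In SDSI, the security infrastructure of Rivest and Lampson \cite{RL96}, every
public key has a name space of its own. A key gives meaning to a local name such
as {\tt member} by signing certificates, and name spaces are linked by
expressions such as {\tt club's member's guest}. A name may also be bound to a
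\emph{group}, such as the guests who are on the staff, or the keys that belong
to at least two of three committees. Access control lists are written in these
terms, so an administrator needs to know which containments between names follow
from what she knows about the certificates.

Abadi \cite{Aba98} proposed a logic for linked local names. Halpern and van der
Meyden \cite{HM01} (henceforth HM) then introduced the Logic of Local Name
Containment, LLNC. It has an \emph{open} semantics, in which a name denotes at
least the keys that the certificates require, and a \emph{closed} semantics, in
which it denotes exactly those keys. The closed semantics is the one computed by
SDSI's name resolution algorithm. HM's main theorem is a complete axiomatization
of LLNC, and the same axioms serve for both semantics.

That theorem has two limitations. First, it does not cover groups. Second, an
LLNC formula can rule out only finitely many certificates, so it always leaves
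room for one more that binds any given key to any given name. This is why the
two semantics have the same theorems. It also means that the logic cannot derive
an upper bound on the membership of a name from the way the name is defined,
which is what a safety argument usually needs. HM point out that the agreement
of the two semantics might not survive an extension of the language.

In this paper we remove both limitations. We add SDSI's group constructors,
together with formulas that \emph{seal} a name by listing the certificates that
may have been issued for it. We call the result the Logic of Local Names and
Groups, LLNG. Its one restriction is that complement is applied only to
\emph{qualified} expressions, which start from keys or global names. Our results
are these.
\begin{itemize}
\item LLNG has sound and complete axiomatizations for the open and the closed
semantics, whether the set of keys is finite or countably infinite
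(Theorem~\ref{main}). The two now differ. The closed semantics needs an
induction rule, and its completeness is our main result.
\item The restriction on complement cannot be dropped. With unrestricted
complement and infinitely many keys, our system for the open semantics is still
complete, but the closed semantics has no recursive axiomatization
(Theorem~\ref{noax}).
\item The two semantics still agree on formulas without seals and complement
(Theorem~\ref{same}). In particular, our systems are complete for LLNC itself.
\item With infinitely many keys, satisfiability of LLNG formulas in the closed
semantics is 2EXPTIME-complete (Theorem~\ref{complexity}). For LLNC, HM's
quadratic bound on the number of keys in an open model can be made linear
(Proposition~\ref{linear}).
\end{itemize}

Section~\ref{sec:old} reviews LLNC and the work that followed it.
Section~\ref{sec:llng} presents LLNG and its axiomatization, and
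Section~\ref{sec:res} applies it to name resolution. Section~\ref{sec:cx} treats
complexity and Section~\ref{sec:not} unrestricted complement. We conclude in
Section~\ref{sec:concl}. The proofs are in the appendix.

\section{SDSI's Groups and the Logic LLNC}\label{sec:old}

\subsection{Names and Groups}

Fix pairwise disjoint countable sets $K$ of keys, $G$ of global names and $N$ of
local names, with $K$ nonempty and $N$ infinite. Their elements, written $\tk$,
$\tg$ and $\tn$, are the \emph{simple names}. The expression $\tp\s\tq$ denotes
the keys that some member of $\tp$ calls $\tq$. By signing $\tn\bd\tp$, a key
adds the members of $\tp$ to its local name $\tn$. SDSI forms groups by union,
intersection, complement and difference, and by a threshold operator that
selects the keys lying in at least $d$ of a list of groups. There is also a
group of all keys.

\subsection{LLNC: Syntax, Semantics, and Completeness}

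The expressions of LLNC are built from simple names by linking. Its formulas are
Boolean combinations of \emph{containments} $\tp\bd\tq$ (``$\tp$ contains
$\tq$'') and formulas $\tk\cert\phi$. A \emph{world} $w=(\beta,c)$ gives a set
$\beta(\tg)\subseteq K$ for each global name and a set $c(\tk)$ of certified
formulas for each key. Only finitely many certificates are issued.\footnote{That
is, there are finitely many pairs $(\tk,\phi)$ with $\phi\in c(\tk)$. This is
HM's stated intention. Their formal condition, that $\bigcup_\tk c(\tk)$ is
finite, would also let infinitely many keys sign one formula. The difference
does not affect validity in LLNC.}
A \emph{local name assignment} $l$ gives a set $l(\tk,\tn)\subseteq K$ for each
key and local name. Leaving $w$ and $l$ implicit, the denotation of an
expression at $\tk$ is defined by
\[
\den{\tk'}_\tk=\{\tk'\},\quad \den{\tg}_\tk=\beta(\tg),\quad
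\den{\tn}_\tk=l(\tk,\tn),\quad
\den{\tp\s\tq}_\tk=\bigcup_{\tk'\in\den{\tp}_\tk}\den{\tq}_{\tk'}.
\]
At a triple $(w,l,\tk)$, the formula $\tp\bd\tq$ is true if
$\den{\tp}_\tk\supseteq\den{\tq}_\tk$, and $\tk'\cert\phi$ is true if
$\phi\in c(\tk')$. The assignment $l$ is \emph{consistent} with $w$ if
$l(\tk,\tn)\supseteq\den{\tp}_\tk$ whenever $\tn\bd\tp$ is in $c(\tk)$. The open
semantics admits all consistent assignments, and the closed semantics admits
only the least one, $l_w$.

HM give a complete axiom system for infinite $K$ and another for finite $K$
\cite[Theorem 3.2]{HM01}. Their proof shows that a satisfiable formula $\phi$
has an open model using at most $2|\phi|^2$ keys, where $|\phi|$ is the length
of $\phi$. They deduce that satisfiability is NP-complete and that the two
semantics validate the same formulas. They also show that, under $l_w$, the set
$\den{\tp}_\tk$ consists of the outputs of SDSI's resolution procedure REF2
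\cite[Theorem 4.1]{HM01}.

\subsection{What LLNC Leaves Out}

\begin{example}\label{clubs}
Two clubs with keys $\tk_1$ and $\tk_2$ recognize each other's members: $\tk_1$
certifies ${\tt member}\bd\tk_2\s{\tt member}$ and $\tk_2$ certifies
${\tt member}\bd\tk_1\s{\tt member}$. The first club also certifies
\[
{\tt member}\bd(\tk_u\s{\tt faculty}\s{\tt guest})\cap(\tk_u\s{\tt staff}),
\]
where $\tk_u$ is the key of a university. If the clubs issue no other
certificates for {\tt member}, then $\tk_u\s{\tt staff}\bd\tk_2\s{\tt member}$
holds, whatever the university and its faculty certify. LLNC can express neither
the intersection nor the hypothesis that there are no other certificates. It
would not be enough to equate each name with the union of its bindings, since
the equations remain true when an outsider is added to both clubs. The argument
needs induction.
\end{example}

Later work has approached such questions algorithmically or by translation. Li
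\cite{Li00} gives a logic program for name resolution that handles thresholds,
Li and Mitchell \cite{LM06} give a first-order semantics, and Jha and Reps
\cite{JR04} use pushdown systems. HM's own extension to SPKI \cite{HM03} adds
time, revocation and authorization, and explicitly leaves out threshold
subjects. Closest to our work is the security analysis of Li, Mitchell and
Winsborough \cite{LMW05}; our seals are their \emph{growth restrictions}, made
into formulas. They show that deciding whether one role contains another in all
reachable states is PSPACE-complete with linking, and in coNEXP when
intersections of roles are added. Sistla and Zhou \cite{SZ08} show that the
latter problem is EXPTIME-complete. These are decision procedures for a single
containment, in a language without complement and without intersection inside a
link. To our knowledge, no complete axiomatization of name containment has been
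given that covers groups or growth restrictions.

Two general-purpose logics are also relevant. Tamura \cite{Tam26} proves the
completeness of Kozen's axioms for the hybrid $\mu$-calculus. That logic is
invariant under bisimulation, so it cannot express $\tp\s(\tn_1\cap\tn_2)$,
which requires the \emph{same} member of $\tp$ to give a key both names. Fixpoint
logics with unary or guarded negation \cite{CS13,BCS15} can express this. Our
restriction on complement is the analogue of unary negation, and we use
\cite{BCS15} for our complexity upper bound. A translation does not provide
proofs in the language of names, however, and our completeness proof does not
use it.

\section{The Logic of Local Names and Groups}\label{sec:llng}

\subsection{Syntax}

Expressions are given by the grammar
\[
\tp::=\tk\mid\tg\mid\tn\mid\self\mid\tp\s\tp\mid
\Any_d(\tp_1,\dots,\tp_r)\mid\Not(\tp)\qquad(d\ge1,\ r\ge0).
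\]
We write $\tp_1\cup\dots\cup\tp_r$ for $\Any_1(\tp_1,\dots,\tp_r)$ and
$\tp_1\cap\dots\cap\tp_r$ for $\Any_r(\tp_1,\dots,\tp_r)$. We write $\None$ for
the empty union, $\All$ for $\Not(\None)$, and $\tp-\tq$ for
$\tp\cap\Not(\tq)$. Formulas are Boolean combinations of containments, formulas
$\tk\cert\phi$, and \emph{seals} $\only(\tk,\tn,B)$, where $B$ is a finite set
of expressions. We call this full language LLNG$^+$.

The \emph{qualified} expressions are defined inductively. Keys and global names
are qualified; $\tp\s\tq$ is qualified if $\tp$ is; and
$\Any_d(\tp_1,\dots,\tp_r)$ and $\Not(\tp)$ are qualified if all their arguments
are. LLNG is the sublanguage in which $\Not$ is applied only to qualified
expressions. Thus LLNG allows
${\tt friend}\s({\tt guest}-\tk\s{\tt banned})$, where one list of banned keys
is used throughout. It does not allow
${\tt friend}\s({\tt guest}-{\tt banned})$, where each friend supplies her own.

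\subsection{Semantics}

Worlds, assignments and consistency are as before, with certificates drawn from
the language under discussion. We put $\den{\self}_\tk=\{\tk\}$ and
$\den{\Not(\tp)}_\tk=K\setminus\den{\tp}_\tk$. A key is in
$\den{\Any_d(\tp_1,\dots,\tp_r)}_\tk$ if it is in $\den{\tp_i}_\tk$ for at least
$d$ indices $i$. The denotation of a qualified expression does not depend on
$\tk$. The seal $\only(\tk,\tn,B)$ is true in $(\beta,c)$ if $\tp\in B$ for
every certificate $\tn\bd\tp$ in $c(\tk)$. It does not say that these
certificates have been issued. A formula is \emph{o-valid} if it is true at
every $(w,l,\tk)$ with $l$ consistent with $w$.

For the closed semantics we need a record of why a key belongs to an expression.
Call simple names, $\self$, and expressions $\Not(\tq)$ \emph{basic}. A
\emph{diagram} of an expression is a directed graph with a source and a sink,
whose edges are labelled by basic expressions:
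\begin{itemize}
\item the diagram of a basic expression $\te$ is a single edge labelled $\te$;
\item a diagram of $\tp\s\tq$ is a diagram of $\tp$ followed in series by a
diagram of $\tq$;
\item a diagram of $\Any_d(\tp_1,\dots,\tp_r)$ is obtained by choosing $d$
indices $i$ and a diagram of $\tp_i$ for each, and joining these in parallel.
\end{itemize}
A \emph{trace} of $\tp$ from $\tk$ to $\tk'$ is a diagram of $\tp$ with a map
$f$ from its nodes to $K$ that sends the source to $\tk$ and the sink to $\tk'$.
An edge from $v$ to $v'$ labelled $\te$ gives the \emph{step}
$(f(v),\te,f(v'))$. A step $(\tk_1,\te,\tk_2)$ is \emph{true} if
$\tk_2\in\den{\te}_{\tk_1}$, and \emph{local} if $\te\in N$. A trace is true if
all its steps are. By induction on $\tp$, we have $\tk'\in\den{\tp}_\tk$ iff
there is a true trace of $\tp$ from $\tk$ to $\tk'$.

Say that $l$ is \emph{founded} in $w$ if the true local steps can be given ranks
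in $\mathbb N$ so that the following holds. For every true local step
$(\tk,\tn,\tk')$ there are a certificate $\tn\bd\tp$ in $c(\tk)$ and a true
trace of $\tp$ from $\tk$ to $\tk'$ whose local steps all have smaller rank. A
formula is \emph{c-valid} if it is true at every $(w,l,\tk)$ with $l$ consistent
with $w$ and founded in $w$. We define o-satisfiability and c-satisfiability
dually. This extends HM's closed semantics.

\begin{proposition}\label{least}
If $\Not$ does not occur in the certificates of $w$, then there is a least
assignment $l_w$ consistent with $w$, and it is the only assignment that is both
consistent with $w$ and founded in $w$.
\end{proposition}

When certificates use $\Not$, a least assignment need not exist, and some
convention is needed. Ours is the condition by which Fages \cite{Fag94}
characterized the stable models of a logic program. A world with recursion
through $\Not$ may have several consistent founded assignments, or none.

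\subsection{A Complete Axiomatization}

Write $\st{\tk,\tp,\tk'}$ for the formula $(\tk\s\tp)\bd\tk'$, which says that
$\tk'\in\den{\tp}_\tk$. For a set $X$ of formulas and a formula $\chi$, write
$X\,/\,\chi$ for the rule
\begin{center}
from $\psi\imp\xi$ for all $\xi\in X$, infer $\psi\imp\chi$,
\end{center}
in which $\psi$ is arbitrary. Figure~\ref{fig:ax} shows the system $\AXo$ for
the open semantics. Transitivity and Key Linking are HM's. The Witness rules do
the work of HM's disjunctions over all keys; rules of this kind are familiar
from modal logics with names \cite{PT91}.

\begin{figure}[t]
\[
\begin{array}{ll}
\mbox{Propositional Logic:}&\mbox{all tautologies, and modus ponens}\\
\mbox{Transitivity:}&(\tp\bd\tq)\land(\tq\bd\tr)\imp(\tp\bd\tr)\\
\mbox{Keys:}&\st{\tk,\tk',\tk'};\qquad
  \neg\st{\tk,\tk',\tk''}\mbox{ if }\tk'\ne\tk''\\
\mbox{Self:}&\st{\tk,\self,\tk'}\liff\st{\tk,\tk,\tk'}\\
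\mbox{Globality:}&\st{\tk,\tg,\tk'}\liff(\tg\bd\tk')\\
\mbox{Composition:}&\st{\tk,\tp,\tk'}\land\st{\tk',\tq,\tk''}\imp
  \st{\tk,\tp\s\tq,\tk''}\\
\mbox{Threshold:}&\st{\tk,\Any_d(\tp_1,\dots,\tp_r),\tk'}\liff
  \bigvee_{|I|=d}\bigwedge_{i\in I}\st{\tk,\tp_i,\tk'}\\
\mbox{Complement:}&\st{\tk,\Not(\tp),\tk'}\liff\neg\st{\tk,\tp,\tk'}\\
\mbox{Current Principal:}&(\self\bd\tk)\imp((\tp\bd\tk')\liff\st{\tk,\tp,\tk'})\\
\mbox{Key Linking:}&(\tk\cert(\tn\bd\tp))\imp(\tk\s\tn\bd\tk\s\tp)\\
\mbox{Sealing:}&\only(\tk,\tn,B)\liff
  \only(\tk,\tn,B\cup\{\tp\})\land\neg(\tk\cert(\tn\bd\tp))\\
  &\quad\mbox{if }\tp\notin B\\[4pt]
\mbox{Witness (a):}&\{(\tq\bd\tk)\imp(\tp\bd\tk):\tk\in K\}\ /\ \tp\bd\tq\\
\mbox{Witness (b):}&\{\neg(\st{\tk,\tp,\tk'}\land\st{\tk',\tq,\tk''}):\tk'\in K\}
  \ /\ \neg\st{\tk,\tp\s\tq,\tk''}\\
\mbox{Witness (c):}&\{\neg(\self\bd\tk):\tk\in K\}\ /\ \false
\end{array}
\]
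\caption{The system $\AXo$}\label{fig:ax}
\end{figure}

The system $\AXc$ consists of $\AXo$, the Induction rule, and, if $K$ is
infinite, the Silence rule.

\medskip\noindent{\bf Induction.}
Let $Z\subseteq K\times N$ be finite. For each $z\in Z$, let $B_z$ be a finite
set of expressions and let $\theta_z(x)$ be a formula with a placeholder $x$ for
a key. For a trace $t$, let $\Hyp(t)$ be the conjunction of
$\st{\tk_1,\te,\tk_2}$ over all steps $(\tk_1,\te,\tk_2)$ of $t$, together with
$\theta_{\tk_1,\te}(\tk_2)$ over those steps with $(\tk_1,\te)\in Z$. Let $X$
consist of all formulas $\Hyp(t)\imp\theta_{\tk,\tn}(\tk')$, where
$(\tk,\tn)\in Z$, $\tk'\in K$, and $t$ is a trace of a member of $B_{\tk,\tn}$
from $\tk$ to $\tk'$. For each $(\tk,\tn)\in Z$ and $\tk'\in K$ we have the rule
\[
X\ \ /\ \ \Bigl(\st{\tk,\tn,\tk'}\land\bigwedge_{z\in Z}\only(z,B_z)\Bigr)
\imp\theta_{\tk,\tn}(\tk').
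\]

\noindent{\bf Silence.}
For a finite $F\subseteq K$ and local names $\tn_1,\dots,\tn_r$,
\[
\{\neg(\None\bd\tk\s(\tn_1\cup\dots\cup\tn_r)):\tk\in K\setminus F\}\ /\ \false.
\]

Induction says that a property preserved by every permitted certificate holds of
all members of the sealed names. Silence reflects the fact that some key outside
$F$ has signed nothing.

Although $X$ may be infinite, proofs are finite. In an application of a rule,
consider the permutations of $K$ that fix the finitely many keys occurring in
$\psi$ and in the parameters of the rule. The premises fall into finitely many
orbits under these permutations, and \emph{we require just one premise from each
orbit}. In Witness~(a), for instance, $\tk$ need only range over the keys in
$\psi$, $\tp$ and $\tq$, and one further key if there is one. The number of
premises is therefore bounded independently of $|K|$. When a system is used for
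LLNG, every formula in a proof must belong to LLNG.

\begin{theorem}\label{main}
Let $K$ be finite or countably infinite.
\begin{enumerate}
\item[(a)] $\AXo$ is sound and complete for the open semantics, both for LLNG
and for LLNG$^+$.
\item[(b)] $\AXc$ is sound and complete for the closed semantics of LLNG. If $K$
is finite, this also holds for LLNG$^+$.
\end{enumerate}
\end{theorem}

Part (a) is a Henkin argument. The difficulty lies in (b) for infinite $K$,
where the Henkin model may have infinitely many nonempty name spaces and
bindings with no well-founded justification. We divide its keys into finitely
many types, each definable by a formula $\theta(x)$. As in Kozen and Parikh's
proof for dynamic logic \cite{KP81}, induction on a disjunction of types shows
that bindings are justified up to type. We cannot then identify keys of equal
type, since that would add members to intersections. Instead we assemble copies
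of small pieces of the model without creating short cycles. The use of a group
of large girth for this purpose is due to Otto \cite{Ott04}; see also
\cite{CS13}. The construction yields two further results.

\begin{proposition}\label{small}
Let $\phi$ be a c-satisfiable formula of LLNG. If $K$ is infinite, then $\phi$
is c-satisfiable in a world where at most $2^{2^{O(|\phi|\log|\phi|)}}$ keys
issue certificates. For any $K$, if $\Not$ does not occur in $\phi$, then $\phi$
is c-satisfiable in a world in whose certificates $\Not$ does not occur.
\end{proposition}

\begin{theorem}\label{same}
A formula in which neither $\only$ nor $\Not$ occurs is o-valid iff it is
c-valid.
\end{theorem}

Deleting certificates preserves consistency, so an LLNC formula is o-valid in
our sense iff it is o-valid in HM's. Hence the LLNC formulas provable in $\AXo$,
or in $\AXc$, are exactly the valid formulas of HM's logic. Neither exclusion in
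Theorem~\ref{same} can be removed. The formula
$\only(\tk,\tn,\{\tn\})\imp(\None\bd\tk\s\tn)$ is c-valid but not o-valid, and
Section~\ref{sec:not} deals with $\Not$.

\section{Name Resolution in LLNG}\label{sec:res}

HM's characterization of name resolution concerns queries $\tp\bd\tk$, which ask
whether one key is bound to an expression. With seals we can treat arbitrary
containments and their negations. A \emph{policy} $\Pi$ is a finite conjunction
of seals and formulas $\tk\cert(\tn\bd\tp)$, none of which contains $\Not$. It
says which certificates will stay in force and which names cannot acquire
unlisted ones. A \emph{state} of $\Pi$ is a world satisfying $\Pi$ in whose
certificates $\Not$ does not occur.

\begin{corollary}\label{policy}
Let $\Pi$ be a policy and $\phi$ a Boolean combination of containments without
$\Not$. Then $\phi$ is true at $(w,l_w,\tk)$ for all states $w$ of $\Pi$ and all
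keys $\tk$ iff $\Pi\imp\phi$ is provable in $\AXc$.
\end{corollary}

\begin{proof}
By Propositions~\ref{least} and~\ref{small}, the first condition fails iff
$\Pi\land\neg\phi$ is c-satisfiable. Now apply Theorem~\ref{main}(b).
\end{proof}

The containment queries of \cite{LMW05} have this shape. As an illustration, we
derive the conclusion of Example~\ref{clubs}. Let $Z$ consist of the two names
$(\tk_i,{\tt member})$, let $B_z$ list their bindings, and take both invariants
to be $\theta(x)=\st{\tk_u,{\tt staff},x}$. A trace of $\tk_2\s{\tt member}$
from $\tk_1$ to $\tk'$ has steps $(\tk_1,\tk_2,\tk'')$ and
$(\tk'',{\tt member},\tk')$. If $\tk''\ne\tk_2$, the Keys axiom refutes the
first step. If $\tk''=\tk_2$, then $\theta(\tk')$ is a conjunct of $\Hyp(t)$.
The second certificate is symmetric. A trace for the third has steps
$(\tk_1,\tk_u,\tk'')$ and $(\tk'',{\tt staff},\tk')$, which yield $\theta(\tk')$
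by the same case distinction. By Induction, the seals imply
$\st{\tk_2,{\tt member},\tk'}\imp\theta(\tk')$ for every $\tk'$, and Witness~(a)
finishes the derivation.

\section{The Cost of Groups}\label{sec:cx}

Nested groups make reasoning much harder than it is in LLNC. Seals and qualified
complement add nothing further to the worst case.

\begin{theorem}\label{complexity}
If $K$ is infinite, c-satisfiability for LLNG is 2EXPTIME-complete. Hardness
holds for formulas without $\only$, $\mathit{cert}$ and $\Not$.
\end{theorem}

Without groups, on the other hand, models can be made smaller than HM's bound of
$2|\phi|^2$ keys.

\begin{proposition}\label{linear}
Let $\phi$ be an o-satisfiable LLNC formula with $s$ occurrences of simple
names. Then $\phi$ has an open model $((\beta,c),l,\tk_0)$ for which some set
$K'$ of at most $s+1$ keys contains $\tk_0$, includes all sets $\beta(\tg)$ and
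$l(\tk,\tn)$, and satisfies $l(\tk,\tn)=\emptyset$ for all $\tk\notin K'$.
\end{proposition}

\section{Unrestricted Complement}\label{sec:not}

Theorem~\ref{main} leaves out one case, the closed semantics of LLNG$^+$ with
infinitely many keys. No choice of axioms could cover it.

\begin{theorem}\label{noax}
If $K$ is infinite, the set of c-valid formulas of LLNG$^+$ is not recursively
enumerable. This holds even for formulas without $\only$ and $\mathit{cert}$, in
which $\Not$ occurs only in differences $\tp-\tq$.
\end{theorem}

The reason is that an unqualified difference can say that two compound names
agree in each of many name spaces. This encodes word problems, as in
Schmidt-Schau{\ss}'s undecidability proof for KL-ONE \cite{Sch89}. Because only
finitely many certificates are issued, the semigroups that arise are finite. The
o-valid formulas are recursively enumerable by Theorem~\ref{main}(a), so the two
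semantics differ on this fragment even though it has no seals.

\section{Conclusions}\label{sec:concl}

We have extended HM's completeness theorem to SDSI's groups and to sealed names.
For the open semantics, and for finite sets of keys, no restriction on groups is
needed. For the closed semantics with infinitely many keys, the theorem holds
with qualified complement and fails with unrestricted complement.

HM's systems have modus ponens as their only rule, whereas ours have several
others. We do not know whether these can be replaced by natural axiom schemes.
We have also not treated thresholds that count signers drawn from a name, such
as ``vouched for by two of my friends'', or the validity intervals and
authorization certificates of \cite{HM03}.

\appendix
\section{Proofs}

Each result is restated, sometimes in abbreviated form, before its proof.

\begin{restate}{Proposition~\ref{least}}
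If the certificates of $w$ do not contain $\Not$, a least consistent assignment
exists and is the only consistent founded one.
\end{restate}

\begin{proof}
Let $l_0$ be everywhere empty, and let $l_{i+1}(\tk,\tn)$ be the union of the
sets $\den{\tp}_\tk$, computed under $l_i$, for $\tn\bd\tp$ in $c(\tk)$. These
expressions are monotone in the assignment, so the sequence increases. Its union
$l_w$ is consistent, because traces are finite. It is founded, the rank of a
step being the stage at which it appears. By induction on rank, a founded
assignment is included in every consistent one. Both claims follow.
\end{proof}

\begin{restate}{Theorem~\ref{main}}
$\AXo$ is sound and complete for the open semantics of LLNG and LLNG$^+$. $\AXc$
is sound and complete for the closed semantics of LLNG, and of LLNG$^+$ if $K$
is finite.
\end{restate}

\subsection*{Soundness}

The axioms are immediate from the semantics, with Key Linking using consistency.
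Validity is preserved by permutations of $K$, so if one premise in each orbit is
valid then all premises are. It remains to check, for each rule $X/\chi$, that
$\chi$ is true at any admissible triple where all of $X$ is true. This is clear
for the Witness rules. For Silence, some key outside $F$ issues no certificate.
By foundedness all its local names are empty, so $X$ cannot be true.

For Induction, suppose that $X$ and the seals are true. We show that
$\theta_{\tk,\tn}(\tk')$ holds for every true step $(\tk,\tn,\tk')$ with
$(\tk,\tn)\in Z$, by induction on its rank. Foundedness gives a certificate
$\tn\bd\tp$ and a true trace $t$ of $\tp$ whose local steps have smaller rank.
The seal gives $\tp\in B_{\tk,\tn}$, and the induction hypothesis gives
$\Hyp(t)$. The corresponding member of $X$ then gives $\theta_{\tk,\tn}(\tk')$.

\subsection*{The canonical assignment}

\begin{lemma}\label{henkin}
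Let $\phi$ be consistent in $\AXo$ or in $\AXc$. There is a maximal consistent
set $\Gamma\ni\phi$ such that, for each rule $X/\chi$ of that system,
$X\subseteq\Gamma$ implies $\chi\in\Gamma$. Moreover, there are $\beta$, $l$ and
$\tk_0$ such that a Boolean combination of containments is in $\Gamma$ iff it is
true at $\tk_0$ under $\beta$ and $l$.
\end{lemma}

\begin{proof}
List the countably many formulas and rules $X/\chi$. Starting from $\{\phi\}$,
build an increasing sequence of finite consistent sets. At a formula, add it or
its negation. At a rule $X/\chi$, let $\psi$ be the conjunction of the current
set. If $\psi\land\chi$ is consistent, add $\chi$. Otherwise $\psi\imp\chi$ is
unprovable, so $\psi\imp\xi$ is unprovable for some $\xi\in X$, and we add
$\neg\xi$. Let $\Gamma$ be the union.

Put $\beta(\tg)=\{\tk:(\tg\bd\tk)\in\Gamma\}$ and
$l(\tk,\tn)=\{\tk':\st{\tk,\tn,\tk'}\in\Gamma\}$. By induction on $\tp$, we have
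$\tk'\in\den{\tp}_\tk$ iff $\st{\tk,\tp,\tk'}\in\Gamma$. The case of a link uses
Composition and Witness~(b), the case of a local name holds by definition, and
each other case has its own axiom. By Witness~(c), there is a key $\tk_0$ with
$(\self\bd\tk_0)\in\Gamma$. By Current Principal, $\tk'\in\den{\tp}_{\tk_0}$ iff
$(\tp\bd\tk')\in\Gamma$. Transitivity and Witness~(a) now show that
$(\tp\bd\tq)\in\Gamma$ iff $\den{\tp}_{\tk_0}\supseteq\den{\tq}_{\tk_0}$.
\end{proof}

\subsection*{Profiles and worlds}

Fix $\phi$ and a key $\tk_0$, and let $m=|\phi|$. Let $C\subseteq K$ contain
$\tk_0$ and the keys of $\phi$. We take $C=K$ if $K$ is finite, and require
$|C|\le m+1$ otherwise. Let $N_0$ be the set of local names in $\phi$. Let $E$
be the set of expressions occurring in $\phi$, including all subexpressions and
the members of $N_0$. Then $|E|\le m$. A member of $E$ has at most $2^m$
diagrams, each with at most $m$ edges and $m+1$ nodes. The \emph{atoms} of
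$\phi$ are the containments, $\mathit{cert}$ formulas and seals of which it is a
Boolean combination.

A \emph{profile} consists of a set $S$ of atoms, a set $Z\subseteq C\times N_0$,
and sets $B_z\subseteq E$ for all $z\in C\times N_0$, such that
\begin{enumerate}
\item[(P1)] $\phi$ is true when exactly the atoms in $S$ are true;
\item[(P2)] an atom $\tk\cert(\tn\bd\tp)$ is in $S$ iff $\tp\in B_{\tk,\tn}$;
\item[(P3)] an atom $\only(z,B)$ is in $S$ iff $z\in Z$ and $B_z\subseteq B$.
\end{enumerate}
A \emph{structure} $M=(A,\beta,l)$ has a domain $A\supseteq C$, sets
$\beta(\tg)\subseteq A$, and sets $l(a,\tn)\subseteq A$ for $a\in A$ and
$\tn\in N_0$. Denotations and traces are defined as before, with $A$ in place of
$K$. An element $a$ is \emph{silent} if $l(a,\tn)=\emptyset$ for all
$\tn\in N_0$. The structure \emph{fits} the profile if
\begin{enumerate}
\item[(F1)] an atom $\tp\bd\tq$ is in $S$ iff
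$\den{\tp}_{\tk_0}\supseteq\den{\tq}_{\tk_0}$;
\item[(F2)] $\den{\tn}_\tk\supseteq\den{\tp}_\tk$ whenever $\tp\in B_{\tk,\tn}$.
\end{enumerate}
A step $(\tk,\tn,a)$ is \emph{sealed} if $(\tk,\tn)\in Z$. A
\emph{justification} of it is a true trace of a member of $B_{\tk,\tn}$ from
$\tk$ to $a$. The structure is \emph{ranked} if its true sealed steps can be
given ranks in $\mathbb N$ so that each has a justification whose sealed steps
have smaller rank.

Let $\Gamma\ni\phi$ be either the set given by Lemma~\ref{henkin} or the set of
formulas true in an open model $((\beta,c),l,\tk_0)$. The \emph{profile of
$\Gamma$} has as $S$ the atoms in $\Gamma$, and
\[
B_{\tk,\tn}=\{\tp\in E:(\tk\cert(\tn\bd\tp))\in\Gamma\},\qquad
Z=\{z\in C\times N_0:\only(z,E)\in\Gamma\}.
\]
For any $B\subseteq E$, applying Sealing once for each member of $E\setminus B$
shows that $\only(z,B)\in\Gamma$ iff $z\in Z$ and $B_z\subseteq B$. So this is a
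profile, and $\only(z,B_z)\in\Gamma$ for all $z\in Z$. The structure
$(K,\beta,l)$ fits it, with (F2) following from Key Linking.

\begin{lemma}\label{world}
Suppose that a structure $(K,\beta,l)$ fits a profile.
\begin{enumerate}
\item[(a)] $\phi$ is o-satisfiable.
\item[(b)] Suppose also that the structure is ranked, that all but finitely many
keys are silent, and that each $l(\tk,\tn)$ is finite or cofinite. Then $\phi$
is c-satisfiable in a world where silent keys outside $C$ issue no certificates.
If $\Not$ does not occur in $\phi$ and each $l(\tk,\tn)$ is finite, then $\Not$
does not occur in this world.
\end{enumerate}
\end{lemma}

\begin{proof}
Let the names outside $N_0$ be empty. Let each $\tk\in C$ certify the formulas
$\chi$ with $(\tk\cert\chi)\in S$, and the bindings $\tn\bd\tp$ with
$\tp\in B_{\tk,\tn}$. By (P2), any binding of the first kind is also of the
second kind. We add further certificates whose right-hand sides are made too
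long to lie in $E$, by taking unions with $\None$.

For (a), for each $(\tk,\tn)\in(C\times N_0)\setminus Z$, let $\tk$ certify
$\tn\bd\tr$, where $\tr\notin E$ denotes $\emptyset$. For (b), consider each
$(\tk,\tn)\notin Z$ such that $\tn\in N_0$ and $\tk$ is in $C$ or is not silent.
Let $\tk$ certify $\tn\bd\tr$, where $\tr\notin E$ denotes $l(\tk,\tn)$. Here
$\tr$ is a lengthened union of keys if $l(\tk,\tn)$ is finite, and the
complement of one otherwise.

In both cases there are finitely many certificates, and $l$ is consistent with
them by (F2). The atoms true at $\tk_0$ are exactly those in $S$. For
containments this is (F1). For $\mathit{cert}$ formulas it holds by (P2) and
because $\tr\notin E$. For seals it follows from (P3), since the added
certificates falsify every seal in $\phi$ on a name outside $Z$. Hence $\phi$ is
true. In case (b), a true local step that is not sealed is supported by a trace
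of $\tr$, which has no local steps. Giving these steps rank $0$ and raising the
ranks of the sealed steps by $1$ shows that $l$ is founded.
\end{proof}

\subsection*{Types}

A \emph{pattern} $(\Delta,D,\sigma)$ consists of a diagram $\Delta$ of a member
of $E$, a set $D$ of its edges, and a partial map $\sigma$ from its nodes to
$C\cup\{x\}$. An element $a$ of a structure \emph{satisfies} the pattern if some
map from nodes to elements extends $\sigma$, with $x$ read as $a$, and makes the
steps of all edges in $D$ true. The \emph{type} $\type(a)$ records which
patterns $a$ satisfies and which member of $C$ it is, if any. There are finitely
many types. The type of $a$ determines whether $a\in\den{\tp}_\tk$, for
$\tp\in E$ and $\tk\in C$. Through patterns with one edge, it also determines
whether $a$ is silent and whether the steps $(a,\tn,a)$, $(a,\tn,\tk)$ and
$(\tk,\tn,a)$ are true, for $\tn\in N_0$ and $\tk\in C$.

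\begin{lemma}\label{define}
For each type $\tau$ there is a Boolean combination of containments
$\chi_\tau(x)$ such that, in any structure with domain $K$, the formula
$\chi_\tau(\tk)$ is true iff $\type(\tk)=\tau$. If $\phi$ is in LLNG, so is
$\chi_\tau(\tk)$.
\end{lemma}

\begin{proof}
For $\tk\in C$, the formula $\tk\bd x$ says that $x$ is $\tk$. Given a pattern
$(\Delta,D,\sigma)$, put $\sigma(v)=\All$ where $\sigma$ is undefined. Replace
the label $\te$ of each edge from $v$ to $v'$ by
$(\self\cap\sigma(v))\s(\te^*\cap\sigma(v'))$, where $\te^*$ is $\te$ for edges
in $D$ and $\All$ for the others. Reading series composition as linking and
parallel composition as intersection gives an expression $\tr(x)$. Every node
lies on an edge, so $\tk$ satisfies the pattern iff
$\neg(\None\bd\All\s\tr(\tk))$ is true. A type is described by a conjunction of
these formulas and their negations.
\end{proof}

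Given a structure and a profile, let $Y_0=\emptyset$. Let $Y_{i+1}$ consist of
$Y_i$ and all pairs $((\tk,\tn),\type(a))$ such that $(\tk,\tn,a)$ is sealed and
has a justification in which every sealed step $(\tk',\tn',a')$ satisfies
$((\tk',\tn'),\type(a'))\in Y_i$. Let $Y=\bigcup_iY_i$. The structure is
\emph{ranked up to type} if $((\tk,\tn),\type(a))\in Y$ for every true sealed
step $(\tk,\tn,a)$. By induction on rank, a ranked structure is ranked up to
type. The converse holds when the domain is $C$, since then each type has just
one element. The next lemma takes the place of this converse when $K$ is
infinite.

\subsection*{The finite construction}

\begin{lemma}\label{cover}
Let $K$ be infinite and $\phi$ in LLNG. Suppose that $M=(A,\beta,l)$ fits a
profile and is ranked up to type. If $\Not$ occurs in $\phi$, suppose also that
some $a_0\in A\setminus C$ is silent. Then the profile is fitted by a ranked
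structure $M'=(K,\beta',l')$ in which at most $2^{2^{O(m\log m)}}$ keys are not
silent and each $l'(\tk,\tn)$ is finite or cofinite. If $\Not$ does not occur in
$\phi$, each $l'(\tk,\tn)$ is finite.
\end{lemma}

\begin{proof}
Let $T$ be the set of types of elements of $A\setminus C$. A \emph{tile} is a
nonempty subset of $A\setminus C$ with at most $m+1$ elements. Two tiles are
\emph{similar} if some bijection between them, extended by the identity on $C$,
preserves types and the truth and falsity of local steps. Let $\mathcal Q$
contain one tile from each similarity class. There are at most
$m4^m(m+3)^{m+1}$ patterns, so $|T|$ and $|\mathcal Q|$ are at most
$2^{2^{O(m\log m)}}$.

\medskip\noindent\emph{The group.}
We need a finite group $H$ with generators $s_{Q,a}$, for $a\in Q\in\mathcal Q$,
in which no nonempty reduced word of length at most $2m$ equals $1$. We follow
Margulis \cite{Mar82}. The matrices
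$U=\left(\begin{smallmatrix}1&2\\0&1\end{smallmatrix}\right)$ and
$V=\left(\begin{smallmatrix}1&0\\2&1\end{smallmatrix}\right)$ freely generate a
free group \cite{San47}. Hence so do the matrices $U^iVU^{-i}$ for
$1\le i\le r$, where $r\ge1$ is at least the number of generators needed. Their
entries, and those of their inverses, have absolute value at most $8r^2$. A
product of at most $2m$ of them has entries of absolute value at most
$(16r^2)^{2m}$. Reducing modulo $q=(16r^2)^{2m}+2$ therefore gives a suitable
group, of order at most $q^4\le2^{2^{O(m\log m)}}$.

\medskip\noindent\emph{The structure.}
The \emph{core} of $M'$ is $C\cup(T\times H)$. Give each core element $u$ a
\emph{label} $\tau(u)$, namely its type in $M$ if $u\in C$, and its first
coordinate otherwise. A \emph{block} is a pair $b=(Q,h)\in\mathcal Q\times H$.
It has a map $\iota_b$ from $Q\cup C$ to the core, which is the identity on $C$
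and sends $a\in Q$ to $(\type(a),hs_{Q,a})$. This map is injective, since the
generators are distinct. The true local steps in the core are those of $M$
between members of $C$, together with the images under each $\iota_b$ of the
true local steps of $M$ within $Q\cup C$. For a global name $\tg\in E$, put
$u\in\beta'(\tg)$ iff the elements of type $\tau(u)$ are in $\beta(\tg)$. Other
global names are empty.

Now add countably infinitely many silent \emph{padding} elements, and identify
the resulting domain with $K$ by a bijection that fixes $C$. There are two
cases.
\begin{itemize}
\item If $\Not$ does not occur in $\phi$, padding elements belong to no set
$\beta'(\tg)$ or $l'(u,\tn)$. A true trace of a member of $E$ that starts in the
core then stays in the core, and we disregard the padding below.
\item If $\Not$ occurs, let $u_0=(\type(a_0),1)$. It is silent, because silence
is determined by type. Each padding element gets the label $\tau(u_0)$ and
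belongs to the same sets $\beta'(\tg)$ and $l'(u,\tn)$ as $u_0$. Exchanging
$u_0$ with a padding element is an automorphism of $M'$ that preserves labels.
\end{itemize}
The claims about size hold in both cases. It remains to show that $M'$ fits the
profile and is ranked. We first record three facts.

\medskip\noindent\emph{Fact 1. Form the bipartite graph that joins each block
$b=(Q,h)$ to the elements of $\iota_b(Q)$. Every cycle in it passes through more
than $m$ blocks.}

Suppose that $b_1,u_1,\dots,b_j,u_j$ is a cycle with $2\le j\le m$, where
$b_i=(Q_i,h_i)$ and indices are taken modulo $j$. Write
$u_i=\iota_{b_i}(a_i)=\iota_{b_{i+1}}(a'_{i+1})$. Then
$h_{i+1}=h_i\,s_{Q_i,a_i}\,s_{Q_{i+1},a'_{i+1}}^{-1}$, so going round the cycle
gives a word of length $2j$ that equals $1$. If $s_{Q_i,a_i}$ cancelled the
letter after it, then $b_i=b_{i+1}$. If it cancelled the letter before it, then
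$u_{i-1}=u_i$. So the word is reduced, contrary to the choice of $H$.

\medskip\noindent\emph{Fact 2. Let $a\in F\subseteq A$ with $|F|\le m+1$, and
let $\tau(u)=\type(a)$. There is a map $\eta$ from $F\cup C$ to $M'$ that fixes
$C$, sends $a$ to $u$, preserves true local steps, and satisfies
$\tau(\eta(a'))=\type(a')$ for all $a'$.}

If $F\subseteq C$, take the identity. Otherwise compose a similarity from
$F\setminus C$ to some $Q\in\mathcal Q$ with $\iota_{(Q,h)}$. If $a\in C$, then
$u=a$ and any $h$ will do. If $u=(\type(a),h')$, take $h=h's_{Q,\bar a}^{-1}$,
where $\bar a$ is the image of $a$ in $Q$. If $u$ is a padding element, do this
for $u_0$ and then exchange $u_0$ and $u$.

\medskip\noindent\emph{Fact 3. Let $(u,\tn,u')$ be a true local step in the
core, where $u=u'$ or one of $u,u'$ is in $C$. Let $a,a'\in A$ have types
$\tau(u),\tau(u')$, with $a=a'$ if $u=u'$. Then $(a,\tn,a')$ is true in $M$.}

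The step comes from a true step of $M$ whose ends have these types. If $u=u'$,
that step is a loop, since the maps $\iota_b$ are injective. The truth of loops,
and of steps with an end in $C$, is determined by types.

\medskip\noindent\emph{Transfer.}
Write $\den{\cdot}'$ for denotation in $M'$. We claim that for $\tp\in E$ and
$\tk\in C$,
\begin{equation}\label{transfer}
\mbox{if }\tau(u)=\type(a),\mbox{ then }\
u\in\den{\tp}'_\tk\ \mbox{ iff }\ a\in\den{\tp}_\tk .
\end{equation}
Call a basic expression \emph{rigid} if it is neither a local name nor $\self$.
Since $\phi$ is in LLNG, the denotation of a rigid member of $E$ does not depend
on where it is evaluated. We prove (\ref{transfer}) by induction on $\tp$. It
holds by construction for keys and global names, and for $\Not(\tq)$ it follows
from the claim for $\tq$. In all other cases, the rigid labels in a diagram of
$\tp$ are proper subexpressions of $\tp$, so (\ref{transfer}) holds for them.

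Suppose that $a\in\den{\tp}_\tk$. Take a true trace from $\tk$ to $a$, and apply
Fact~2 to its range. The image is a true trace from $\tk$ to $u$: local steps
and $\self$ steps are preserved by $\eta$, and rigid steps are preserved by the
induction hypothesis.

Conversely, let $(\Delta,f)$ be a true trace of $\tp$ in $M'$ from $\tk$ to $u$.
Replacing each padding element by $u_0$ keeps the trace true and preserves
labels, so we may assume that it lies in the core. Call an edge of $\Delta$
\emph{crossing} if it is labelled by a local name and $f$ sends its ends to
distinct elements of $T\times H$. Say that an edge \emph{depends} on its head,
and also on its tail unless its label is rigid. Whether a map on nodes makes an
edge true is determined by the nodes on which the edge depends. Fact~3 and the
induction hypothesis give the following.
\begin{quote}
$(*)$ Let $\rho$ be a partial map from the core to $A$ with
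$\type(\rho(u'))=\tau(u')$ wherever it is defined. Then $\rho\circ f$ makes true
in $M$ every non-crossing edge that depends only on nodes where $\rho\circ f$ is
defined.
\end{quote}

For each crossing edge, choose a block that gives rise to its step. At most $m$
blocks are chosen. By Fact~1, these blocks and the elements of $T\times H$ in
the range of $f$ induce a forest in the bipartite graph. Root each tree at an
element, making $u$ a root if $u\notin C$.

Let $y$ be a vertex of the forest. Let $\hat y$ be $y$ if $y$ is an element, and
the parent of $y$ if $y$ is a block. Let $W_y$ be the set of nodes of $\Delta$
that $f$ sends to proper descendants of $y$, and let $D_y$ be the set of edges
that depend on a node in $W_y$. Every edge in $D_y$ depends only on nodes in
\begin{equation}\label{boundary}
W_y\cup f^{-1}(C\cup\{\hat y\}).
\end{equation}
This is clear for non-crossing edges. The ends of a crossing edge in $D_y$ are
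sent to neighbours of its chosen block. That block is adjacent to a proper
descendant of $y$, so it is $y$ or lies below $y$. Each of its neighbours is
therefore $\hat y$ or a proper descendant of $y$.

Let $P_y$ be the pattern $(\Delta,D_y,\sigma)$, where $\sigma$ agrees with $f$
on $f^{-1}(C)$, sends $f^{-1}(\hat y)$ to $x$, and is otherwise undefined. We
show, from the leaves upward, that the elements of $M$ of type $\tau(\hat y)$
satisfy $P_y$.

Suppose that $y$ is an element, and let $a'$ have type $\tau(y)$. The sets $W_b$
for the children $b$ of $y$ partition $W_y$, and $D_y$ is the union of the
$D_b$. For each $b$, take a map witnessing that $a'$ satisfies $P_b$. These maps
agree on $f^{-1}(C\cup\{y\})$. By (\ref{boundary}), using the map for $b$ on
$W_b$ gives a witness that $a'$ satisfies $P_y$. (If $y$ has no children, $D_y$
is empty and there is nothing to check.)

Suppose that $y$ is a block with children $u_1,\dots,u_j$. Let $\rho$ be
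$\iota_y^{-1}$ on $C\cup\{\hat y,u_1,\dots,u_j\}$. Use $\rho\circ f$ where it is
defined, and on each $W_{u_i}$ use a witness that $\rho(u_i)$ satisfies
$P_{u_i}$. By (\ref{boundary}), this makes every edge in each $D_{u_i}$ true.
Any other edge in $D_y$ depends only on nodes where $\rho\circ f$ is defined. If
it is not crossing, it is true by $(*)$. If it is crossing, its chosen block
shares two neighbours with $y$. In a forest this forces that block to be $y$, so
again the edge is true. Thus $\rho(\hat y)$ satisfies $P_y$. By the definition
of types, so does every element of type $\tau(\hat y)$.

Finally, let $\rho$ fix $C$ and send each root $y$ to an element of type
$\tau(y)$, with $\rho(u)=a$. (If $u\in C$, then $a=u$.) Extend $\rho\circ f$ to
each $W_y$ by a witness that $\rho(y)$ satisfies $P_y$. This makes the edges in
each $D_y$ true. The remaining edges depend only on nodes sent to $C$ or to
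roots. None of them is crossing, since distinct roots lie in different trees, so
they are true by $(*)$. We have a true trace of $\tp$ in $M$ from $\tk$ to $a$,
which proves (\ref{transfer}).

\medskip\noindent\emph{Conclusion.}
The labels in $M'$ are exactly the types in $M$, so (\ref{transfer}) carries
(F1) and (F2) from $M$ to $M'$. Let $(\tk,\tn,u)$ be a true sealed step of $M'$.
By (\ref{transfer}), the step $(\tk,\tn,a)$ is true in $M$ for each $a$ of type
$\tau(u)$. Hence $((\tk,\tn),\tau(u))\in Y_i$ for some $i$, and we take the
least such $i$ as the rank. By the definition of $Y_i$, for some $a$ of type
$\tau(u)$ the step $(\tk,\tn,a)$ has a justification whose sealed steps give
pairs in $Y_{i-1}$. Fact~2 and (\ref{transfer}) turn it into a justification of
$(\tk,\tn,u)$ in $M'$. The map $\eta$ sends only members of $C$ into $C$, so
each sealed step of this justification is the image of a sealed step, and has
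rank less than $i$. Thus $M'$ is ranked.
\end{proof}

\subsection*{Completeness}

Let $\phi$ be consistent. Take $\Gamma$, $\beta$, $l$ and $\tk_0$ from
Lemma~\ref{henkin}. The structure $M=(K,\beta,l)$ fits the profile of $\Gamma$.
By Lemma~\ref{world}(a), $\phi$ is o-satisfiable, which proves part (a) of the
theorem.

For part (b), the system is $\AXc$. Consider the Induction rule with the sets
$Z$ and $B_z$ of the profile and the invariants
\[
\theta_z(x)=\bigvee\{\chi_\tau(x):(z,\tau)\in Y\}.
\]
Take a member $\Hyp(t)\imp\theta_{\tk,\tn}(\tk')$ of $X$. If $\Hyp(t)$ is true
in $M$, then by Lemma~\ref{define}, $t$ is a justification whose sealed steps
give pairs in $Y$. They all lie in some $Y_i$, so
$((\tk,\tn),\type(\tk'))\in Y_{i+1}$ and $\theta_{\tk,\tn}(\tk')$ is true. The
members of $X$ are therefore true Boolean combinations of containments, so
$X\subseteq\Gamma$. Hence every conclusion of the rule is in $\Gamma$. So are
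the seals $\only(z,B_z)$ for $z\in Z$. It follows that
$\st{\tk,\tn,\tk'}\imp\theta_{\tk,\tn}(\tk')$ is true in $M$ for all
$(\tk,\tn)\in Z$ and $\tk'\in K$. That is, $M$ is ranked up to type.

If $K$ is finite, then $C=K$, so $M$ is ranked and Lemma~\ref{world}(b) applies.
This does not need $\phi$ to be in LLNG. If $K$ is infinite, apply Silence with
$F=C$ and the names in $N_0$. Since $\false\notin\Gamma$, some key outside $C$
is silent. Lemma~\ref{cover} and Lemma~\ref{world}(b) now show that $\phi$ is
c-satisfiable. This proves Theorem~\ref{main}. \qed

\begin{restate}{Proposition~\ref{small}}
A c-satisfiable LLNG formula $\phi$ has a closed model with at most
$2^{2^{O(|\phi|\log|\phi|)}}$ issuers if $K$ is infinite, and a closed model
without $\Not$ if $\Not$ does not occur in $\phi$.
\end{restate}

\begin{proof}
Take a closed model of $\phi$ and the profile of the formulas true in it. For
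$z\in Z$, every certificate for $z$ has its right-hand side in $B_z$. So
foundedness implies that the structure is ranked. If $K$ is finite, apply
Lemma~\ref{world}(b). If $K$ is infinite, some key outside $C$ issues no
certificate and hence is silent. Apply Lemma~\ref{cover} and then
Lemma~\ref{world}(b).
\end{proof}

\begin{restate}{Theorem~\ref{same}}
A formula without $\only$ and $\Not$ is o-valid iff it is c-valid.
\end{restate}

\begin{proof}
Every closed model is an open model. Conversely, take an open model of such a
formula $\phi$, and its profile. No atom is a seal, so we may replace $Z$ by
$\emptyset$. The structure still fits, and it is trivially ranked. By
Lemma~\ref{world}(b), preceded by Lemma~\ref{cover} if $K$ is infinite, $\phi$
is c-satisfiable.
\end{proof}

\begin{restate}{Theorem~\ref{complexity}}
If $K$ is infinite, c-satisfiability for LLNG is 2EXPTIME-complete, and hardness
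holds without $\only$, $\mathit{cert}$ and $\Not$.
\end{restate}

\begin{proof}
\emph{Upper bound.}
Guarded negation fixpoint logic (GNFP) is built from relational atoms and
equalities by $\land$, $\lor$, $\exists$, negation, and least fixed points
without parameters. Each negated formula and each fixpoint body must be
conjoined with an atom, not involving a fixpoint variable, that contains all its
free variables. Satisfiability for GNFP is in 2EXPTIME \cite{BCS15}.

Fix a set $C=\{c_0,\dots,c_m\}$ containing the keys of $\phi$ and at least one
other key. By renaming keys, we may assume that $\tk_0\in C$. By the proof of
Proposition~\ref{small} and Lemmas~\ref{world} and~\ref{cover}, $\phi$ is
c-satisfiable iff, for some $\tk_0\in C$, some profile is fitted by a ranked
structure with a silent element outside $C$. There are exponentially many
choices of $\tk_0$ and profile. For each, we express the condition by a GNFP
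sentence of polynomial size.

For the moment, treat the members of $C$ as constants, asserted to be distinct.
Code the names $\tn\in N_0$ by distinct constants $c_\tn$. Following HM's
translation into logic programs, define formulas $t_\tp(x,y)$ expressing
$y\in\den{\tp}_x$. For $\tk$, $\tg$, $\tn$ and $\self$ they are $y=\tk$,
$\tg(y)$, $\name(x,c_\tn,y)$ and $x=y$. For $\tp\s\tq$ take
$\exists z(t_\tp(x,z)\land t_\tq(z,y))$. For $\Not(\tq)$ take
$\neg t_\tq(\tk_0,y)$, which is correct because $\tq$ is qualified. For
$\Any_d(\tp_1,\dots,\tp_r)$ take $\false$ if $d>r$, and otherwise
\[
\exists v_0\dots v_r\Bigl(v_0=c_0\land v_r=c_d\land\bigwedge_{i=1}^r
\Bigl(v_i=v_{i-1}\lor\bigl(t_{\tp_i}(x,y)\land
\bigvee_{j<r}(v_{i-1}=c_j\land v_i=c_{j+1})\bigr)\Bigr)\Bigr).
\]
Each argument is translated once, so the size is polynomial. Conditions (F1) and
(F2), and the existence of a silent element outside $C$, can now be written
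using only negations with at most one free variable.

Let $\mathit{seal}(x,v)$ be $\bigvee_{(\tk,\tn)\in Z}(x=\tk\land v=c_\tn)$. Let
$t^R_\tp$ be $t_\tp$ with $\name$ replaced by $R$ outside the translations of
$\Not$ expressions. Let $R(x,v,y)$ be the least fixed point of
\[
\name(x,v,y)\land\Bigl(\bigl(\name(x,v,y)\land\neg\mathit{seal}(x,v)\bigr)\lor
\bigvee_{(\tk,\tn)\in Z,\ \tp\in B_{\tk,\tn}}
(x=\tk\land v=c_\tn\land t^R_\tp(x,y))\Bigr).
\]
Since $R$ occurs only under $\land$, $\lor$ and $\exists$, the fixed point is
reached by stage $\omega$. So the structure is ranked iff
$\neg\exists x\,v\,y\,(\name(x,v,y)\land\neg R(x,v,y))$ holds.

We remove the constants in the usual way \cite{Gra99}. Relativize the
quantifiers to a new unary predicate that holds of all constants, and use it to
guard the negations with at most one free variable. Then turn the constants into
existentially quantified variables, and append the tuple of these variables to
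the arguments of every predicate other than equality, including $R$. The result
is an equisatisfiable GNFP sentence of polynomial size.

\medskip\noindent\emph{Lower bound.}
We store configurations at the leaves of trees and compare addresses by
intersection, as in \cite{LL05,Lut08}. Alternating exponential space equals
2EXPTIME \cite{CKS81}. Take an alternating machine for a 2EXPTIME-complete
problem that runs on a cyclic tape of $2^s$ cells, where $s\ge2$ is polynomial
in the input length and at least that length. Assume that all its computations
halt, and that every non-halting configuration has a first and a second
successor. Write a configuration as a word $\gamma$ of length $2^s$ in which one
letter also carries the state. Letter $j$ of successor $t$ is
$F_t(\gamma_{j-1},\gamma_j,\gamma_{j+1})$, for fixed functions $F_1$ and $F_2$.
The initial configuration $\gamma^0$ is blank from cell $s$ onward. Let
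$j_1,\dots,j_s$ be the bits of $j$, least significant first.

We use local names $\mathtt{dn}$, $\mathtt{up}$, $\mathtt{mv}_1$ and
$\mathtt{mv}_2$, and write $\tn^s$ for $s$ linked copies of $\tn$. We also use
sets $L_0,\dots,L_s$ (levels), $P_i^\epsilon$ (bit $i$ is $\epsilon$) and
$X_\sigma$ (the letter is $\sigma$). Each is an expression $\tk_*\s\tn$, for a
fixed key $\tk_*$ and a local name of its own. Put
$[i{:}\epsilon,\epsilon']=(\self\cap P_i^\epsilon)\s P_i^{\epsilon'}$ and
$I_i=[i{:}0,0]\cup[i{:}1,1]$, and define
\[
A_0=\bigcap_iI_i,\qquad
A_{-1}=\bigcap_i[i{:}1,0]\ \cup\ \bigcup_{h}
\Bigl(\bigcap_{i<h}[i{:}1,0]\cap[h{:}0,1]\cap\bigcap_{i>h}I_i\Bigr),
\]
omitting empty intersections. Let $A_1$ be $A_{-1}$ with the bit values $0$ and
$1$ exchanged. Then $A_e$ leads from keys with address $j+e$ to keys with
address $j$, modulo $2^s$. Write $\mathrm{Each}(\tp,\tq)$ for
$\tp\s(\self\cap\tq)\bd\tp$, which says that every member $a$ of $\tp$ lies in
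$\den{\tq}_a$. Let $\phi$ be the conjunction of the following, for all relevant
indices and letters.
\begin{enumerate}
\item $L_0\bd\self$, \ $P_i^\epsilon\bd P_i^\epsilon\s\mathtt{dn}$, \ and \
$\mathrm{Each}(L_{i-1},(\mathtt{dn}\cap L_i\cap P_i^\epsilon)\s\mathtt{up})$.
\item $X_{\gamma^0_j}\bd\mathtt{dn}^s\cap\bigcap_iP_i^{j_i}$ for $j<s$, \ and \
$X_{\mathrm{blank}}\bd\mathtt{dn}^s\cap\bigcap_{j<s}\bigcup_iP_i^{1-j_i}$.
\item $X_{F_t(\sigma_{-1},\sigma_0,\sigma_1)}\bd\bigcap_{e=-1}^{1}
X_{\sigma_e}\s\bigl((\mathtt{up}^s\s\mathtt{mv}_t\s\mathtt{dn}^s)\cap A_e\bigr)$.
\item $\None\bd X_\sigma$ if $\sigma$ carries a rejecting state.
\item $\mathrm{Each}(X_\sigma\s\mathtt{up}^s,(\mu\cap L_0)\s L_0)$, both for
$\mu=\mathtt{mv}_1$ and for $\mu=\mathtt{mv}_2$ if $\sigma$ carries a
non-halting universal state, and for $\mu=\mathtt{mv}_1\cup\mathtt{mv}_2$ if it
carries a non-halting existential state.
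\end{enumerate}
This formula can be computed in polynomial time.

Suppose that the machine accepts. For each node of a finite accepting
computation tree, take a separate complete binary tree of keys of depth $s$.
Let $\mathtt{dn}$ lead to children and $\mathtt{up}$ to parents, and join the
roots by $\mathtt{mv}_t$ according to the computation tree. Let $L_i$ consist of
the keys at depth $i$, and $P_i^\epsilon$ of the keys at depth at least $i$
whose $i$th branching is $\epsilon$. Let $X_\sigma$ consist of the leaves whose
cell holds $\sigma$. Then 1--5 hold at the root of the initial configuration.
For 3, note that each root has at most one incoming $\mathtt{mv}$ edge, so the
three letters come from one configuration. The assignment is finite, so it is
$l_w$ for the world that certifies each binding separately. Thus $\phi$ is
c-satisfiable.

Conversely, suppose that $\phi$ is true at $\tk_0$. By 1, for each $a\in L_0$
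and each address $j$ we can choose a key $\lambda(a,j)$ that lies in every
$P_i^{j_i}$, is reached from $a$ by $\mathtt{dn}^s$, and reaches $a$ by
$\mathtt{up}^s$. Say that $a$ \emph{carries} $\gamma$ if
$\lambda(a,j)\in X_{\gamma_j}$ for all $j$. By 2, $\tk_0$ carries $\gamma^0$. By
3, if $a$ carries a non-halting $\gamma$ and $a'\in L_0\cap l(a,\mathtt{mv}_t)$,
then $a'$ carries successor $t$ of $\gamma$. By 5, such an $a'$ exists for both
$t$ if $\gamma$ is universal, and for some $t$ if $\gamma$ is existential. By 4,
no rejecting configuration is carried. By induction on the length of the longest
computation from $\gamma$, every reachable configuration $\gamma$ that is
carried leads to acceptance. So the machine accepts.
\end{proof}

\begin{restate}{Proposition~\ref{linear}}
An o-satisfiable LLNC formula with $s$ occurrences of simple names has an open
model that uses at most $s+1$ keys.
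\end{restate}

\begin{proof}
Like HM's proof, and like the canonical models of \cite{BBL05}, the construction
uses one key to represent each relevant set. We may assume that $|K|>s+1$. Take
an open model $((\beta,c),l,\tk_0)$ and delete the certificates not named by
atoms of $\phi$. By associativity, regard expressions as strings of simple
names. Evaluate the two sides of a containment atom at $\tk_0$, and the two
sides of the binding in an atom $\tk\cert(\tn\bd\tp)$ at $\tk$. Let $\mathcal X$
consist of the nonempty denotations of prefixes of these strings, the set
$\{\tk_0\}$, and the sets $\{\tk\}$ for $\tk$ in $\phi$. A prefix ending in a
key $\tk$ denotes $\{\tk\}$ or $\emptyset$. So each occurrence of a simple name
contributes at most one set, and $|\mathcal X|\le s+1$.

Choose distinct keys $\tk_X$ for $X\in\mathcal X$, with $\tk_{\{\tk\}}=\tk$. For
$W\subseteq K$, let $W^\downarrow=\{\tk_X:X\in\mathcal X,\ X\subseteq W\}$. Put
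$\beta'(\tg)=\beta(\tg)^\downarrow$ and
$l'(\tk_X,\tn)=(\bigcup_{\tk\in X}l(\tk,\tn))^\downarrow$, and let all other
name spaces be empty. By induction on length, a prefix with old denotation $W$
has new denotation $W^\downarrow$. The empty prefix denotes
$\{\tk\}=\{\tk\}^\downarrow$. The inductive step is clear if $W=\emptyset$.
Otherwise $\tk_W\in W^\downarrow$, which settles the step for a key or a global
name. For a local name, note in addition that
$l'(\tk_X,\tn)\subseteq l'(\tk_W,\tn)$ whenever $X\subseteq W$.

For $W,W'\in\mathcal X\cup\{\emptyset\}$, we have $W\subseteq W'$ iff
$W^\downarrow\subseteq W'^\downarrow$. Hence the atoms of $\phi$ keep their
truth values, and $l'$ is consistent with the remaining certificates.
\end{proof}

\begin{restate}{Theorem~\ref{noax}}
If $K$ is infinite, the c-valid formulas of LLNG$^+$ are not recursively
enumerable, even without $\only$ and $\mathit{cert}$ and with $\Not$ only in
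differences.
\end{restate}

\begin{proof}
Gurevich \cite{Gur66} proved that it is undecidable whether an implication
$\bigwedge_ju_j=v_j\imp u=v$ between nonempty words holds in all finite
semigroups. The implications that fail in some finite semigroup are recursively
enumerable, so those that hold are not. Regard the letters as local names
$\tn_1,\dots,\tn_r$ and the words as linked names. Let $\mathtt d$ be another
local name, and write $\mathrm{Eq}(u,v)$ for
$\None\bd\mathtt d\s((u-v)\cup(v-u))$. We claim that the implication holds in
all finite semigroups iff
\[
\Bigl(\bigwedge_i(\mathtt d\bd\mathtt d\s\tn_i)\land
\bigwedge_j\mathrm{Eq}(u_j,v_j)\Bigr)\imp\mathrm{Eq}(u,v)
\]
is c-valid.

Suppose that the implication holds, and take a closed model $(w,l,\tk_0)$ of the
antecedent. Let $D=l(\tk_0,\mathtt d)$ and
$R_i=\{(\tk,\tk'):\tk\in D,\ \tk'\in l(\tk,\tn_i)\}$. These are relations on
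$D$, and $\mathrm{Eq}$ says that two words evaluate to the same relation. Let
$F$ be the finite set of keys that issue certificates. By foundedness,
$R_i\subseteq F\times D$. So every product of two or more of these relations is
the composition of a subset of $F\times F$ with some $R_i$. The $R_i$ therefore
generate a finite semigroup, and $\mathrm{Eq}(u,v)$ follows.

Suppose instead that the implication fails in a finite semigroup when $\tn_i$
has the value $t_i$. Adjoin an identity $1$, and identify the resulting monoid
with a finite set $D$ of keys. Let each $x\in D$ certify $\tn_i\bd xt_i$ for all
$i$, and let some key $\tk_0$ certify $\mathtt d\bd x$ for all $x\in D$. Under
$l_w$, a word with value $t$ denotes $\{xt\}$ at $x\in D$. So the antecedent is
true at $\tk_0$. Since $u$ and $v$ denote different sets at $1$, the formula
$\mathrm{Eq}(u,v)$ is false.
\end{proof}

\end{document}
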